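\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{\bf A Short Convergence Proof for Stochastic\\ Nested Compositional Bi-level Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Chen, Balasubramanian and Ghadimi for \texttt{BiLiNASA}, a batch-free method for bi-level problems whose upper level is a composition of $T$ smooth functions. The algorithm, the second-moment oracle model, the stepsize conditions and the $\tilde O_T(\epsilon^{-2})$ complexity are unchanged. The proof uses no merit function. One elementary inequality for averaging recursions controls the lower-level error, the compositional errors and the hypergradient error in turn, and the descent inequality for the objective finishes the argument. Like the original proof, ours needs a lower bound on the proximal parameter. Our bound admits every value that the original proof admits, and an example shows that some such bound is necessary.
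\end{abstract}

\section{Introduction}

We consider the nested compositional bi-level problem
\begin{equation}\label{eq:problem}
\min_{x\in X}\ \Phi(x):=\Psi(x,y^*(x)),\qquad y^*(x)=\argmin_{y\in\R^q}g(x,y),\qquad \Psi=f_1\circ\cdots\circ f_T .
\end{equation}
Here $X\subseteq\R^p$ is closed and convex, $g$ is strongly convex in $y$, and $f_i:\R^{n_i}\to\R^{n_{i-1}}$ with $n_0=1$ and $n_T=p+q$. All functions are smooth and are observed only through unbiased samples. Chen, Balasubramanian and Ghadimi \cite{CBG} introduced this problem and the algorithm \texttt{BiLiNASA}. Their main theorem gives an $\epsilon$-stationary point after $O_T(\epsilon^{-2}\log\frac1\epsilon)$ samples. Our purpose is to prove that theorem more simply.

\medskip\noindent\textbf{Motivation.}
The proof in \cite[Section 3.1]{CBG} passes through fourteen lemmas. It combines the objective, the value function of the proximal subproblem and $T+1$ tracking errors into a merit function, and chooses the weights by a determinant computation. These quantities do not have to be estimated simultaneously. Taken in the right order, each error depends only on the length of the upper-level steps and on errors already estimated.

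\medskip\noindent\textbf{Bias sources.}
As explained in \cite{CBG}, the hypergradient estimate is biased in three ways. Truncating a Neumann series leaves a geometrically small error. Solving the lower level inexactly leaves an error proportional to the speed of $x$. Finally, the inner values of the composition are tracked by linearization, which leaves Taylor remainders. The last source is the delicate one: a remainder is quadratic in an increment, so its mean square appears to call for fourth moments, and only second moments are assumed. We show that each increment, divided by the stepsize, has conditional root mean square at most \emph{a constant plus a term that is small in mean square}. The quadratic bound on the remainder handles the constant, and the Lipschitz bound handles the rest.

\medskip\noindent\textbf{Related Works.}
The closest work is \cite{CBG}, and we know of no other proof of its theorem. The algorithm builds on the averaging method of Ghadimi, Ruszczy\'nski and Wang \cite{GRW}, its linearized multi-level versions \cite{Rus,BGN}, and the hypergradient approximation of Ghadimi and Wang \cite{GW}. For compact $X$, Ruszczy\'nski \cite{Rus} showed that the linearized tracking errors decay on their own in the continuous-time limit, and he bounded the iterates by removing a martingale from them. Our treatment of the compositional errors is a finite-time counterpart of these two observations. Jiang et al.\ \cite{Jiang} report a dependency problem in the analysis of \cite{BGN}. For unconstrained compositions with no lower level, they obtain the batch-free rate by clipping the estimates and assuming bounded function values. We need neither compactness nor clipping.

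Several of our tools are known. The mean-square recursion for a moving average goes back at least to Wang, Fang and Liu \cite{WFL}, and Guo et al.\ \cite{Guo} combine it directly with the descent inequality. For $T=1$, Chen, Xiao and Balasubramanian \cite{CXB} bound summed tracking errors by summed step lengths, within a merit function analysis. Closing a loop of such bounds is a small-gain argument, as in Olshevsky and Gharesifard \cite{OG}. What we add is to run the moving-average recursion on the distance to a ball, and to use the result to control the Taylor remainders.

\medskip
The contributions of this note are the following.
\begin{itemize}
\item We prove the theorem of \cite{CBG} from basic smoothness facts and four short lemmas, all proved below. Table~\ref{tab} compares the two arguments.
\item We state the condition on the proximal parameter $\beta$. In \cite{CBG} a condition is imposed during the proof but omitted from the theorem. Ours is implied by it, and the conclusion is false without any condition (Appendix~\ref{app:issue}).
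\item We avoid a conditional moment bound used in \cite{CBG} that can fail under the stated assumptions (Appendix~\ref{app:issue}). We also cover large initial stepsizes, which the statement in \cite{CBG} allows but its proof excludes (Appendix~\ref{app:cap}).
\end{itemize}
Section~\ref{sec:prelim} recalls the setting and the algorithm. Section~\ref{sec:main} states and proves the theorem.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Task & Proof in \cite{CBG} & This note\\ \hline
Solving recursions & Lemmas 3.1, 3.2 & Lemma~\ref{lem:track}\\ \hline
Hypergradient estimate & Lemmas 3.6--3.8, 3.13 & Lemma~\ref{lem:nhe} and \eqref{eq:gain}\\ \hline
Step lengths and lower level & Lemmas 3.3, 3.5, 3.9 & Lemma~\ref{lem:inner}\\ \hline
Compositional errors & Lemmas 3.10--3.12 & Lemma~\ref{lem:nested}\\ \hline
Merit function and its weights & Lemmas 3.4, 3.14, main proof & not needed\\ \hline
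\end{tabular}
\caption{The parts of the two proofs.}\label{tab}
\end{table}

\section{Preliminaries and Methodology}\label{sec:prelim}

Vectors carry the Euclidean norm and matrices the operator norm. We write $\nabla f_i$ for the transposed Jacobian of $f_i$.

\begin{assumption}\label{as:f}
Each $f_i$ is $L_{f_i}$-Lipschitz, each $\nabla f_i$ is $L_{\nabla f_i}$-Lipschitz, and $\Phi^*:=\inf_X\Phi>-\infty$.
\end{assumption}

\begin{assumption}\label{as:g}
The function $g$ is of class $C^2$, $\nabla g$ is $L_{\nabla g}$-Lipschitz, $\nabla^2g$ is $L_{\nabla^2g}$-Lipschitz, and $\nabla^2_{yy}g\succeq\mu_gI$ with $\mu_g>0$.
\end{assumption}

Put $\kappa=L_{\nabla g}/\mu_g$, and define on $\R^{p+q}$
\[
P=\big[\,I,\ -\nabla^2_{xy}g\,(\nabla^2_{yy}g)^{-1}\big],\qquad h=P\,\nabla\Psi .
\]
The next lemma is standard; see \cite{GW}.

\begin{lemma}\label{lem:smooth}
The map $y^*$ is Lipschitz with constant $L_{y^*}:=\sqrt{\kappa^2-1}$, and $\nabla\Phi(x)=h(x,y^*(x))$. The maps $P$, $h$ and $\nabla\Phi$ are bounded and Lipschitz.
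\end{lemma}

\begin{proof}
Let $A=\nabla^2_{yy}g$. The implicit function theorem, applied to $\nabla_yg(x,y^*(x))=0$, gives $\nabla y^*=-\nabla^2_{xy}g\,A^{-1}$, and the chain rule gives the formula for $\nabla\Phi$. For a unit vector $v$ we have $\|\nabla^2_{xy}g\,A^{-1}v\|^2+1=\|\nabla^2g\cdot(0,A^{-1}v)\|^2\le\kappa^2$, so $\|\nabla y^*\|\le L_{y^*}$. The map $A^{-1}$ is bounded and Lipschitz because $A^{-1}-\tilde A^{-1}=A^{-1}(\tilde A-A)\tilde A^{-1}$. Products of bounded Lipschitz maps are bounded and Lipschitz, which proves the rest.
\end{proof}

Let $L_{\nabla\Phi}$ be the least Lipschitz constant of $\nabla\Phi$, and let $L_h$ be the least Lipschitz constant of $h$ in $y$ that is valid for all $x$. We now recall the method of \cite{CBG}.

\begin{algo}[\texttt{BiLiNASA}]\label{alg}
Fix $x_0\in X$, $y_0\in\R^q$, $d_0\in\R^p$ and $u_0^{(i)}\in\R^{n_{i-1}}$ for $1\le i\le T$. Write $u_k^{(T+1)}=(x_k,y_k)$. For $k=0,1,\dots$, do the following.
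\begin{enumerate}
\item \emph{Upper level.} Let $z_k=\argmin_{z\in X}\{\langle d_k,z-x_k\rangle+\frac\beta2\|z-x_k\|^2\}$ and $x_{k+1}=x_k+\tau_k(z_k-x_k)$.
\item \emph{Lower level.} From $y^{(0)}=y_k$, run $y^{(t+1)}=y^{(t)}-\gamma_{k+1}v^{(t)}$ for $0\le t<N$. Let $y_{k+1}=y^{(N)}$.
\item \emph{Hypergradient.} Let $r=(r_x,r_y)=J^{(T)}\cdots J^{(1)}$. From $\bar r_0=0$, run $\bar r_n=(I-\alpha H_n)\bar r_{n-1}+\alpha r_y$ for $1\le n\le M$. Let
\[
w_{k+1}=r_x-J_g\bar r_M,\qquad d_{k+1}=(1-\tau_k)d_k+\tau_kw_{k+1}.
\]
\item \emph{Inner values.} For $i=T,\dots,1$, let
\[
u_{k+1}^{(i)}=(1-\tau_k)u_k^{(i)}+\tau_kF^{(i)}+(J^{(i)})\T\big(u_{k+1}^{(i+1)}-u_k^{(i+1)}\big).
\]
\end{enumerate}
\end{algo}

The samples $v^{(t)},F^{(i)},J^{(i)},J_g,H_n$ are drawn afresh in each iteration, and we suppress their index $k$. Let $\F_k$ be the history at the start of iteration $k$, so that $z_k$ and $x_{k+1}$ are $\F_k$-measurable. Write
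\[
\E_k=\E[\,\cdot\mid\F_k],\qquad \|Z\|_k=(\E_k\|Z\|^2)^{1/2},\qquad \Var_kZ=\E_k\|Z-\E_kZ\|^2 .
\]

\begin{assumption}\label{as:oracle}
In iteration $k$, for all $i$ and $n$,
\begin{align*}
\E_kF^{(i)}&=f_i(u_k^{(i+1)}), & \Var_kF^{(i)}&\le\sigma_{F_i}^2, &
\E_kJ^{(i)}&=\nabla f_i(u_k^{(i+1)}), & \|J^{(i)}\|_k&\le\hat\sigma_{J_i},\\
\E_kH_n&=\nabla^2_{yy}g(x_k,y_k), & \Var_kH_n&\le\sigma_{H_g}^2, &
\E_kJ_g&=\nabla^2_{xy}g(x_k,y_k), & \|J_g\|_k&\le\sigma_{J_g}.
\end{align*}
Given $\F_k$, these samples and the output $y_{k+1}$ of the inner loop are mutually independent. Given $\F_k$ and the preceding inner steps, $v^{(t)}$ has mean $\nabla_yg(x_{k+1},y^{(t)})$ and variance at most $\sigma_v^2$.
\end{assumption}

These are the assumptions of \cite{CBG}, with three conventions of its proof written out: $\Phi^*$ is finite, all samples are fresh, and the Hessian variance is bounded given the query point. By induction on $k$, all iterates are square integrable.

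\section{Main Result}\label{sec:main}

As in \cite{GRW,CBG}, stationarity is measured by
\[
V_k=\|z_k-x_k\|^2+\|d_k-\nabla\Phi(x_k)\|^2 .
\]
Throughout, $C$ denotes a constant that may change from line to line. Constants may depend on $T$, the constants of Section~\ref{sec:prelim}, $N$, $\beta$ and the initial point. They do not depend on $k$, $K$, $M$, $\alpha$ or the stepsize sequences.

\begin{theorem}[{\cite[Theorem 1]{CBG}}]\label{thm}
Let Assumptions \ref{as:f}--\ref{as:oracle} hold, and let $\beta>\beta_0:=L_{\nabla\Phi}+L_hL_{y^*}$. Let $(\tau_k)$ and $(\gamma_k)$ be nonincreasing, and suppose that for all $k$
\begin{equation}\label{eq:params}
0<\gamma_k\le\tau_k<1,\qquad
0<\alpha<\min\Big\{\frac{\mu_g}{\mu_g^2+\sigma_{H_g}^2},\frac1{L_{\nabla g}}\Big\},\qquad
N\ge\Big(1+\frac1{1-\tau_1}\Big)\frac{\tau_k}{2\gamma_k\mu_g}.
\end{equation}
Put $\delta_g=(1-\alpha\mu_g)^M$. Draw $R\in\{0,\dots,K\}$ independently of the iterates, with $\Pr(R=k)$ proportional to $\tau_k$. Then
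\[
\E[V_R]\le C\left(\frac{1+\sum_{k=0}^K\tau_k^2}{\sum_{k=0}^K\tau_k}+\delta_g^2\right).
\]
\end{theorem}

The hypothesis $\delta_g\le\frac12$ of \cite{CBG} is not needed.

\medskip\noindent\textbf{Sample complexity.}
For $K\ge4$, take $\tau_k=\gamma_k=K^{-1/2}$, $N=\lceil3/(2\mu_g)\rceil$, a fixed admissible $\alpha$, and $M=\Theta(\log K)$ with $\delta_g^2\le K^{-1/2}$. Then $\E[V_R]\le CK^{-1/2}$, so $O_T(\epsilon^{-2}\log\frac1\epsilon)$ samples give $\E[V_R]\le\epsilon$.

\medskip\noindent\textbf{The range of $\beta$.}
The proof in \cite{CBG} (see its Lemma 3.14) requires, in particular, that
\[
(\beta-\lambda-2\nu\kappa^2-c)a^2+(\nu-c)b^2-\tilde Cab\ge0\qquad\text{for all }a,b\ge0,
\]
for some $\lambda,\nu,c>0$, where $\tilde C\ge\max\{L_{\nabla\Phi},L_h\}$. This forces
\[
\beta>2\nu\kappa^2+\frac{\tilde C^2}{4\nu}\ge\sqrt2\,\kappa\,\tilde C\ge\big(1+\sqrt{\kappa^2-1}\big)\tilde C\ge\beta_0 .
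\]
Thus Theorem~\ref{thm} covers every $\beta$ allowed there.

\subsection{Proof of Theorem~\ref{thm}}\label{sec:proof}

In this subsection we assume, as does \cite[Lemma 3.5]{CBG}, that
\begin{equation}\label{eq:cap}
\gamma_k\le2/(\mu_g+L_{\nabla g})\qquad\text{for }k\ge1 .
\end{equation}
Appendix~\ref{app:cap} removes this restriction. Put $y_k^*=y^*(x_k)$, and define the step, the compositional errors and the speeds by
\[
s_k=z_k-x_k,\qquad e_k^{(i)}=u_k^{(i)}-f_i(u_k^{(i+1)}),\qquad D_k^{(i)}=\frac{\|u_{k+1}^{(i)}-u_k^{(i)}\|_k}{\tau_k}.
\]
The optimality condition for $z_k$, tested at $x_k\in X$, gives
\begin{equation}\label{eq:prox}
\langle d_k,s_k\rangle\le-\beta\|s_k\|^2,\qquad\text{and hence}\qquad\|s_k\|\le\|d_k\|/\beta .
\end{equation}
For a random sequence $a=(a_k)$, define a norm and a reference level by
\[
\tn{a}^2=\sum_{k=0}^K\tau_k\,\E\|a_k\|^2,\qquad S=1+\sum_{k=0}^K\tau_k^2 .
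\]
Call $a$ \emph{small} if $\tn a\le C\sqrt S$. Call it \emph{tame} if $(\|a_k\|-B)_+$ is small for some constant $B\ge0$, that is, if $\|a_k\|$ is at most a constant plus a small sequence. Both properties pass to sums, constant multiples and dominated sequences. The sequence $(\tau_k)$ is small. Since $\tau_k^2\le\tau_k$,
\begin{equation}\label{eq:tame}
\sum_{k=0}^K\tau_k^2\,\E\|a_k\|^2\le CS\qquad\text{for every tame }a .
\end{equation}

Every tracking error will be estimated with the following lemma.

\begin{lemma}\label{lem:track}
Let $a_k$ be $\F_k$-measurable with $\E\|a_0\|^2\le C$. Suppose that
\[
\|\E_ka_{k+1}\|\le(1-\tau_k)\|a_k\|+\tau_kb_k,\qquad \Var_ka_{k+1}\le\tau_k^2c_k^2,
\]
where $b_k\ge0$ and $c$ is tame. Then $\tn a\le\tn b+C\sqrt S$. Moreover, if $b$ is tame, so is $a$.
\end{lemma}

\begin{proof}
Fix $B\ge0$. The function $\varphi(t)=(t-B)_+^2$ is convex and nondecreasing, and $\varphi(\|\cdot\|)$ is the squared distance to the ball of radius $B$ about $0$. Let $\pi$ be the point of this ball nearest to $\E_ka_{k+1}$. Then
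\begin{align*}
\E_k\varphi(\|a_{k+1}\|)\le\E_k\|a_{k+1}-\pi\|^2&=\varphi(\|\E_ka_{k+1}\|)+\Var_ka_{k+1}\\
&\le(1-\tau_k)\varphi(\|a_k\|)+\tau_k\varphi(b_k)+\tau_k^2c_k^2 .
\end{align*}
Take expectations, sum over $k$ and use \eqref{eq:tame} to get $\tn{(\|a\|-B)_+}^2\le\tn{(b-B)_+}^2+CS$. The first claim is the case $B=0$. For the second, choose $B$ so that $(b-B)_+$ is small.
\end{proof}

Next we bound the second moment and the bias of the hypergradient estimate. The computation condenses the corresponding one in \cite{CBG}.

\begin{lemma}\label{lem:nhe}
We have $\|w_{k+1}\|_k\le C$ and
\[
\|\E_kw_{k+1}-\nabla\Phi(x_k)\|\le L_h\|y_k-y_k^*\|+C\sum_{i=1}^T\|e_k^{(i)}\|+C\delta_g .
\]
\end{lemma}

\begin{proof}
Let $A=\nabla^2_{yy}g(x_k,y_k)$, so that $\|I-\alpha A\|\le1-\alpha\mu_g$. Independence gives $\|r\|_k\le\prod_i\hat\sigma_{J_i}$ and, with the bound on $\alpha$,
\[
\|(I-\alpha H_n)\bar r_{n-1}\|_k^2\le\big((1-\alpha\mu_g)^2+\alpha^2\sigma_{H_g}^2\big)\|\bar r_{n-1}\|_k^2\le(1-\alpha\mu_g)\|\bar r_{n-1}\|_k^2 .
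\]
Hence $\|\bar r_n\|_k\le(1-\alpha\mu_g/2)\|\bar r_{n-1}\|_k+\alpha\|r\|_k$. It follows that $\|\bar r_M\|_k\le2\|r\|_k/\mu_g$ and $\|w_{k+1}\|_k\le(1+2\sigma_{J_g}/\mu_g)\|r\|_k\le C$.

Taking means in the recursion gives $\E_k\bar r_M=(I-(I-\alpha A)^M)A^{-1}\E_kr_y$. So $\E_kw_{k+1}$ is within $C\delta_g$ of $P(x_k,y_k)\,\E_kr$, where
\[
\E_kr=\nabla f_T(u_k^{(T+1)})\cdots\nabla f_1(u_k^{(2)}).
\]
This product is a Lipschitz function of the points $u_k^{(i)}$. It equals $\nabla\Psi(x_k,y_k)$ when they are replaced by the exact values $\bar u^{(T+1)}=(x_k,y_k)$, $\bar u^{(i)}=f_i(\bar u^{(i+1)})$. Since $\|u_k^{(i)}-\bar u^{(i)}\|\le\|e_k^{(i)}\|+L_{f_i}\|u_k^{(i+1)}-\bar u^{(i+1)}\|$, the vector $P(x_k,y_k)\,\E_kr$ is within $C\sum_i\|e_k^{(i)}\|$ of $h(x_k,y_k)$. Finally, $\|h(x_k,y_k)-\nabla\Phi(x_k)\|\le L_h\|y_k-y_k^*\|$.
\end{proof}

We now follow the algorithm from $d$ to $x$ to $y$.

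\begin{lemma}\label{lem:inner}
The sequences $s$ and $D^{(T+1)}$ are tame, and $\tn{y-y^*}\le L_{y^*}\tn s+C\sqrt S$.
\end{lemma}

\begin{proof}
Since $\|w_{k+1}\|_k\le C$, Lemma~\ref{lem:track} applies to $d$ with constant $b$ and $c$. So $d$ is tame, and by \eqref{eq:prox} so is $s$.

Fix $k$, and let $\gamma=\gamma_{k+1}\le\tau_k$ and $G(y)=y-\gamma\nabla_yg(x_{k+1},y)$. The map $G$ fixes $y_{k+1}^*$. It is $(1-\gamma\mu_g)$-Lipschitz, because by \eqref{eq:cap} this number bounds the norm of its Jacobian $I-\gamma\nabla^2_{yy}g$. An inner step applies $G$, which cannot increase variance, and adds conditionally centered noise of variance at most $\gamma^2\sigma_v^2$. Therefore $\Var_ky^{(t)}\le C\tau_k^2$ for $t\le N$. The means $m_t=\E_ky^{(t)}$ then satisfy
\[
\|m_{t+1}-G(m_t)\|=\gamma\,\|\E_k\nabla_yg(x_{k+1},y^{(t)})-\nabla_yg(x_{k+1},m_t)\|\le C\tau_k^2 .
\]
Iterating from $m_0=y_k$ and using Lemma~\ref{lem:smooth}, we get
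\begin{equation}\label{eq:mean}
\|m_t-y_{k+1}^*\|\le(1-\gamma\mu_g)^t\big(\|y_k-y_k^*\|+\tau_kL_{y^*}\|s_k\|\big)+C\tau_k^2 .
\end{equation}
With $\tau=\tau_{k+1}\le\tau_1$, the condition on $N$ and the convexity of $1/(1-\xi)$ give
\[
N\gamma\mu_g\ge\frac\tau2\Big(1+\frac1{1-\tau}\Big)\ge\int_0^\tau\frac{d\xi}{1-\xi}=-\log(1-\tau).
\]
Thus $(1-\gamma\mu_g)^N\le1-\tau_{k+1}$. As $\gamma\le\tau$, the first inequality also gives $1/(1-\tau_{k+1})\le2N\mu_g$.

Put $a_0=y_0-y_0^*$ and $a_k=(y_k-y_k^*)/(1-\tau_k)$ for $k\ge1$. Dividing \eqref{eq:mean} at $t=N$ by $1-\tau_{k+1}$ yields
\begin{equation}\label{eq:a}
\|\E_ka_{k+1}\|\le(1-\tau_k)\|a_k\|+\tau_k\big(L_{y^*}\|s_k\|+C\tau_k+\|a_0\|\mathbf 1_{k=0}\big),\qquad\Var_ka_{k+1}\le C\tau_k^2 .
\end{equation}
The last two terms in the parentheses are small, and $\|y_k-y_k^*\|\le\|a_k\|$. So Lemma~\ref{lem:track} gives the bound on $\tn{y-y^*}$ and shows that $y-y^*$ is tame. Finally, $\|v^{(t)}\|_k\le\sigma_v+L_{\nabla g}\|y^{(t)}-y_{k+1}^*\|_k$, so \eqref{eq:mean} and the variance bound give
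\begin{equation}\label{eq:topspeed}
D_k^{(T+1)}\le\|s_k\|+\sum_{t<N}\|v^{(t)}\|_k\le C\big(1+\|s_k\|+\|y_k-y_k^*\|\big).
\end{equation}
Hence $D^{(T+1)}$ is tame.
\end{proof}

The next lemma is the reason for introducing tame sequences. A tame speed at one level produces a small error, and again a tame speed, at the next.

\begin{lemma}\label{lem:nested}
For $1\le i\le T$, the sequence $e^{(i)}$ is small and $D^{(i)}$ is tame.
\end{lemma}

\begin{proof}
We argue downward from $i=T$. The sequence $D=D^{(i+1)}$ is tame, by Lemma~\ref{lem:inner} or by induction. Write $u=u_k^{(i+1)}$ and $\Delta=u_{k+1}^{(i+1)}-u$, so that $\|\Delta\|_k=\tau_kD_k$. Step 4 of Algorithm~\ref{alg} reads
\begin{equation}\label{eq:e}
e_{k+1}^{(i)}=(1-\tau_k)e_k^{(i)}+\tau_k\big(F^{(i)}-f_i(u)\big)+\rho,\qquad\rho=(J^{(i)})\T\Delta-f_i(u+\Delta)+f_i(u).
\end{equation}
Given $\F_k$, the increment $\Delta$ depends only on $y_{k+1}$ and on samples at levels $j>i$, so it is independent of $J^{(i)}$. The Lipschitz bound and Taylor's bound therefore give, respectively,
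\begin{equation}\label{eq:rho}
\|\rho\|_k\le(\hat\sigma_{J_i}+L_{f_i})\,\tau_kD_k,\qquad\|\E_k\rho\|\le\tfrac12L_{\nabla f_i}\tau_k^2D_k^2 .
\end{equation}
Since also $\|\E_k\rho\|\le\|\rho\|_k$, Lemma~\ref{lem:track} applies to $e^{(i)}$ with $b_k=C\min\{D_k,\tau_kD_k^2\}$ and $c_k=C(1+D_k)$. Choose a constant $B$ for which $(D-B)_+$ is small. Separating the cases $D_k\le2B$ and $D_k>2B$, we find
\[
\min\{D_k,\tau_kD_k^2\}\le4B^2\tau_k+2(D_k-B)_+ .
\]
So $b$ is small, and hence $e^{(i)}$ is small. Lastly, $u_{k+1}^{(i)}-u_k^{(i)}=\tau_k\big(F^{(i)}-f_i(u)-e_k^{(i)}\big)+(J^{(i)})\T\Delta$, whence
\begin{equation}\label{eq:speed}
D_k^{(i)}\le\sigma_{F_i}+\|e_k^{(i)}\|+\hat\sigma_{J_i}D_k^{(i+1)} .
\end{equation}
Thus $D^{(i)}$ is tame.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm}}]
Let $\zeta_k=d_k-\nabla\Phi(x_k)$ and $\omega=\big(S+\delta_g^2\sum_{k=0}^K\tau_k\big)^{1/2}$. We have
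\[
\zeta_{k+1}=(1-\tau_k)\zeta_k+\tau_k\big(w_{k+1}-\nabla\Phi(x_k)\big)+\nabla\Phi(x_k)-\nabla\Phi(x_{k+1}).
\]
Apply Lemma~\ref{lem:track} with $b_k=\|\E_kw_{k+1}-\nabla\Phi(x_k)\|+L_{\nabla\Phi}\|s_k\|$ and constant $c$. By Lemmas \ref{lem:nhe}--\ref{lem:nested},
\begin{equation}\label{eq:gain}
\tn\zeta\le L_{\nabla\Phi}\tn s+L_h\tn{y-y^*}+C\omega\le\beta_0\tn s+C\omega .
\end{equation}
On the other hand, the smoothness of $\Phi$ and \eqref{eq:prox} give
\[
\Phi(x_{k+1})-\Phi(x_k)\le-\beta\tau_k\|s_k\|^2-\tau_k\langle\zeta_k,s_k\rangle+\tfrac12L_{\nabla\Phi}\tau_k^2\|s_k\|^2 .
\]
Take expectations and sum over $k$. By the Cauchy--Schwarz inequality, \eqref{eq:tame} and \eqref{eq:gain},
\[
\beta\tn s^2\le\E\Phi(x_0)-\Phi^*+\tn\zeta\,\tn s+CS\le\beta_0\tn s^2+C\omega\tn s+C\omega^2 .
\]
As $\beta>\beta_0$, this gives $\tn s\le C\omega$, and then $\tn\zeta\le C\omega$ by \eqref{eq:gain}. The theorem follows, because $\E[V_R]=(\tn s^2+\tn\zeta^2)/\sum_{k=0}^K\tau_k$.
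\end{proof}

\section{Conclusion}

The convergence of \texttt{BiLiNASA} follows from one averaging inequality and the descent inequality for $\Phi$. The compositional errors are small for every $\beta>0$, under second moments alone. The only feedback runs from the upper-level step to the hypergradient error and back, and its gain is at most $\beta_0/\beta$.

\appendix

\section{Two issues in the earlier statement and proof}\label{app:issue}

Nothing in this appendix is used in the proof of Theorem~\ref{thm}.

\medskip\noindent\textbf{A lower bound on $\beta$ is necessary.}
Take $T=p=q=1$, $X=\R$ and exact oracles. Let $g(x,y)=(y-x)^2$ and $\Psi(x,y)=\psi(y)$, where $\psi(0)=0$ and $\psi'(y)=\max\{-3,\min\{y,3\}\}$. Then $\mu_g=2$, $L_{\nabla g}=4$, $y^*(x)=x$ and $\Phi=\psi\ge0$. For $M\ge6$, choose
\[
\beta=\tfrac13,\qquad\alpha=\tfrac18,\qquad N=1,\qquad\tau_k=\gamma_k=\tau:=\tfrac32\delta_g=\tfrac32\big(\tfrac34\big)^M,\qquad x_0=y_0=1,\qquad d_0=\tfrac13 .
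\]
All hypotheses printed in \cite[Theorem 1]{CBG} hold, and so does \eqref{eq:cap}. We have $s_k=-3d_k$ and $w_{k+1}=(1-\delta_g)\psi'(y_k)$. As long as $|y_k|\le3$, the algorithm is the linear recursion
\[
x_{k+1}=x_k+\tau s_k,\qquad y_{k+1}=(1-2\tau)y_k+2\tau x_{k+1},\qquad s_{k+1}=(1-\tau)s_k-\tau(3-2\tau)y_k .
\]
For this recursion, induction on $k$ gives
\[
(3-2\tau)y_k=2x_{k+1}-s_k,\qquad s_{k+1}=s_k-2\tau x_{k+1},\qquad2x_k^2+2\tau x_ks_k+s_k^2=3-2\tau .
\]
Since $\tau\le\frac12$, the last identity implies $3x_k^2+s_k^2\le6$ and $5x_k^2+3s_k^2\ge4$. The first of these bounds yields $|x_k|\le\sqrt2$ and $|y_k|\le(2\sqrt2+\sqrt6)/2<3$, so the algorithm follows the linear recursion forever. The second yields
\[
V_k=s_k^2+(x_k+s_k/3)^2\ge\tfrac1{10}(5x_k^2+3s_k^2)\ge\tfrac25\qquad\text{for all }k .
\]
With $K=\lceil\tau^{-2}\rceil$ and $M\to\infty$, the bound in the theorem would tend to zero. So it cannot hold for every $\beta>0$.

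\medskip\noindent\textbf{The speeds need not be bounded.}
Lemma 3.11 of \cite{CBG} asserts, in our notation, that $D_k^{(i)}\le C$ almost surely. Its Lemma 3.12 uses this to control the Taylor remainders. However, $D_k^{(T+1)}\ge\|s_k\|$, and $s_k=-d_k/\beta$ when $X=\R^p$. With Gaussian oracle noise, $d_k$ is unbounded. Lemmas \ref{lem:inner} and \ref{lem:nested} above show that the speeds are tame, and that this weaker property suffices.

\section{Large initial stepsizes}\label{app:cap}

We remove \eqref{eq:cap} by discarding an initial stretch of iterations of total weight at most $CS$.

Lemma~\ref{lem:nhe} and \eqref{eq:e}--\eqref{eq:speed} do not use \eqref{eq:cap}. By Lemma~\ref{lem:nhe} and convexity, $\E\|d_k\|^2\le C$. Hence $\E\|s_k\|^2\le C$ and $\E V_k\le C$ for all $k$. Let $k_0$ be the least $k\ge1$ such that $\gamma_k\le2/(\mu_g+L_{\nabla g})$ or $k>K$. Since $\tau_k\ge\gamma_k$, we have $k_0\le CS$.

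Let $\ell_k^{(i)}=(\E\|e_k^{(i)}\|^2)^{1/2}$ for $i\le T$, and let $\ell_k^{(T+1)}=(\E\|a_k\|^2)^{1/2}$ with $a_k$ as in \eqref{eq:a}. Because $\gamma_{k+1}<1$, every inner step satisfies
\[
\|y^{(t+1)}-y_{k+1}^*\|_k\le(1+L_{\nabla g})\|y^{(t)}-y_{k+1}^*\|_k+\sigma_v .
\]
So \eqref{eq:topspeed} holds for all $k$. The bound $1/(1-\tau_{k+1})\le2N\mu_g$ also remains valid, and therefore $\ell_{k+1}^{(T+1)}\le C(1+\ell_k^{(T+1)})$. By \eqref{eq:topspeed}--\eqref{eq:speed} and the triangle inequality, there is a constant $C_1>0$ such that
\[
\ell_{k+1}^{(i)}\le(1-\tau_k)\ell_k^{(i)}+C_1\tau_k\Big(1+\sum_{j>i}\ell_k^{(j)}\Big)
\]
for all $i\le T$ and all $k$. For $k\ge k_0$ the estimate \eqref{eq:a} is valid, and it gives the same inequality for $i=T+1$.

Put $\Lambda_k=\sum_{i=1}^{T+1}\theta^i\ell_k^{(i)}$ with $\theta=1+2C_1$, so that $C_1\sum_{i<j}\theta^i\le\theta^j/2$. Then $\Lambda_{k+1}\le C(1+\Lambda_k)$ for all $k$, and $\Lambda_{k+1}\le(1-\tau_k/2)\Lambda_k+C\tau_k$ for $k\ge k_0$. Consequently, for some constant $C_2>0$,
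\[
\Lambda_k\le C+\exp\Big(C_2k_0-\frac12\sum_{j=k_0}^{k-1}\tau_j\Big)\qquad\text{for }k_0\le k\le K .
\]
Let $k_1$ be the least $k\ge k_0$ such that the exponent is nonpositive or $k>K$. Then $\sum_{k<k_1}\tau_k\le(1+2C_2)k_0+1\le CS$, so the indices $k<k_1$ contribute at most $CS$ to $\sum_k\tau_k\E V_k$. If $k_1>K$, we are done.

Otherwise, $d_{k_1}$, $y_{k_1}-y_{k_1}^*$ and all $e_{k_1}^{(i)}$ have second moments at most $C$. Since $\Phi$ is Lipschitz, $\E\Phi(x_{k_1})-\Phi^*\le C+C\sum_{k<k_1}\tau_k\le CS$. These are the only properties of the initial point used in Section~\ref{sec:proof}, and the stepsizes from $k_1$ onward satisfy \eqref{eq:params} and \eqref{eq:cap}. That proof, started at $k_1$ with the same $S$, gives $\sum_{k=k_1}^K\tau_k\E V_k\le C\omega^2$. Adding the two contributions proves Theorem~\ref{thm} without \eqref{eq:cap}. \qed

\end{document}
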